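\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\regret}{\mathrm{Regret}}

\title{Subgroup fairness via sleeping experts: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum and Lykouris showed that an online learner can compete with the best rule for each of many overlapping groups, even if it receives feedback only on its positive decisions. They used three different reductions to full-feedback algorithms and obtained three incomparable regret bounds. We give one elementary proof of a bound that implies all three. The learner explores each individual independently, at a rate set by the smallest group to which that individual belongs. The analysis consists of a known conservation identity for multiplicative weights, which we reprove, and a count of the individuals who belong to small groups. With $T$ individuals, $K$ groups and $N$ rules, the expected regret on a group of size $n$ is at most $5\min\{T,Kn\}^{1/6}\sqrt{n\ln N}$. The full-feedback guarantee is the case in which every individual is explored for free.
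\end{abstract}

\section{Introduction}

A lender who serves several overlapping communities would like to promise each of them decisions that are almost as accurate as those of the best rule for that community. The promise is hard to keep because the lender learns whether a loan would be repaid only by granting it. Some loans must therefore be granted as experiments, and the communities need different amounts of experimentation. A small community must be explored at a high rate if anything is to be learned about it. A large one cannot afford that rate, yet it pays for every experiment on a member it shares with the small one.

Blum and Lykouris~\cite{BL} proved that the promise can be kept. Suppose there are $T$ individuals, a family $\cG$ of groups, and $N$ rules in total, and let $T(g)$ be the size of group $g$. With full feedback, they obtain regret $O(\sqrt{T(g)\log N})$ on every group. With one-sided feedback, their three reductions give, respectively,
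\begin{equation}\label{eq:BL}
O\Big(2^{|\cG|/3}\,T(g)^{2/3}\sqrt{\log N}\Big),\quad
O\Big(T^{1/6}\,T(g)^{1/2}\sqrt{\log N}\Big),\quad
O\Big(|\cG|\,T(g)^{3/4}\sqrt{\log N}\Big).
\end{equation}
This subgroup regret guarantee \cite[Section~3]{BL} is the main result of their paper, and it is the one we reprove. We do not revisit their separate results on incentives and on false positive and false negative rates.

\subsection{Our contribution}

The work in \cite{BL} lies in the one-sided case. Each reduction cuts time into phases, samples exploration points within a phase, and hands the samples to a full-feedback algorithm whose guarantee is assumed. Overlapping groups need phases of different lengths, and each reduction settles this conflict differently. The first treats every intersection of groups separately. The second imposes one phase length on everybody. The third lets any group end the phase, and its analysis pads the phases of the other groups with fictitious examples.

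We use no phases, so this conflict does not arise. One algorithm and one analysis replace the three, and no regret bound is imported.

\begin{informal}[Theorem~\ref{thm:main}]
Exploring each individual at the rate of her smallest group achieves all three bounds in \eqref{eq:BL} at once, in time $O(N)$ per round. With free feedback, the same update rule has regret $O(\sqrt{T(g)\log N})$.
\end{informal}

Choosing the smallest group ensures that every group is explored often enough. The cost is controlled by one observation: \emph{few individuals can belong to small groups}. As a by-product, the factor $2^{|\cG|/3}$ in the first bound becomes $|\cG|^{1/6}$. Blum and Lykouris asked whether the exponent $2/3$ can be reached without enumerating the intersections, and this shows that it can, with that factor.

Section~\ref{sec:main} contains the whole proof. Like the one-sided results of \cite{BL}, it takes the group sizes as known. Section~\ref{sec:extensions} is a supplement that removes this assumption and also recovers the black-box form in which \cite{BL} state their results.

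\begin{informal}[Theorems~\ref{thm:anytime} and~\ref{thm:blackbox}]
Up to constants, the same bounds hold when neither $T$ nor the group sizes are known. They can also be obtained from any sleeping experts algorithm with the regret bound assumed in \cite{BL}.
\end{informal}

\subsection{Related work}

Sleeping experts go back to Blum~\cite{Blum} and Freund et al.~\cite{FSSW}, and one-sided feedback to the apple tasting model of Helmbold et al.~\cite{HLL}. We take from \cite{BL} the encoding of group--rule pairs as sleeping experts and the passage from apple tasting to paid feedback. Their third reduction already explores smaller groups at higher rates and uses their small size to limit the harm to others.

Our learning step is assembled from known parts. The update and its conservation identity are those of ML-Prod, by Gaillard et al.~\cite{GSE}, which builds on Prod~\cite{CMS} and on the per-expert learning rates of Blum and Mansour~\cite{BM}. For full feedback and known sizes our proof is that of \cite{GSE}, and we claim no simplification of it. Querying by independent coin flips and dividing by the query probability is the method of Cesa-Bianchi et al.~\cite{CLS}. Experts whose learning rate is too large for the current scale are also set aside by Chen et al.~\cite{CLW}. What we add is the exploration rule and the counting argument, which let these tools replace all three reductions.

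Later work on online subgroup regret has mostly assumed full feedback, giving a minimax framework~\cite{LNPR} and oracle-efficient algorithms~\cite{AAKRZ,DHL}. Brodkey et al.~\cite{BTR} combine a form of ML-Prod with importance weighting for overlapping groups. In their problem every user supplies a pairwise comparison, so there is no choice of whom to explore. Ling and Ziani~\cite{LZ} study overlapping groups with stochastic bandit feedback and obtain their guarantee by treating each intersection separately. We know of no proof of \eqref{eq:BL} other than the original.

When sizes are unknown, the standard sleeping regret bounds \cite{GSE,LS} contain a $\ln\ln T$ term; see also \cite{SCGS}. Such terms have been removed from bounds stated in terms of the horizon \cite{OP,Orabona}. Theorem~\ref{thm:anytime} avoids the term in a bound that depends only on how often each expert fires. It combines a count of the same kind as in our main proof with the familiar device of copying each expert at several learning rates (see, e.g., \cite{KE}).

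\section{Basic model}\label{sec:model}

\paragraph{Groups and rules.}
There is a family $\cG$ of groups, a set $\cF(g)$ of rules for each $g\in\cG$, and a set $\cF$ of global rules. All these sets are finite and nonempty, and $N=|\cF|+\sum_{g\in\cG}|\cF(g)|\geq2$. We regard the whole population as one more group $g_0\notin\cG$, with $\cF(g_0)=\cF$. Statements about every group include $g_0$, so they also cover the overall regret.

One individual arrives in each round $t=1,\dots,T$. We write $t\in g$ if she belongs to $g$, and let $T(g)$ be the number of such rounds. The learner sees her groups and chooses a distribution over their rules. Each of these rules $f$ has a loss $\ell_{t,f}\in[0,1]$, and $\hat\ell_t$ is the mean loss under the learner's distribution. The memberships and losses form an arbitrary sequence, fixed in advance.

\paragraph{Feedback and regret.}
With \emph{full feedback}, the learner pays $c_t=\hat\ell_t$ and then sees the losses. With \emph{paid feedback}, it first decides whether to \emph{query}. If it does, it sees the losses and pays $c_t=1$. Otherwise it sees nothing and pays $c_t=\hat\ell_t$. In both models,
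\[
\regret(g)=\sum_{t\in g}c_t-\min_{f\in\cF(g)}\sum_{t\in g}\ell_{t,f}.
\]
Paid feedback is the model in which \eqref{eq:BL} is proved. An upper bound for it carries over to apple tasting, because a query can be carried out by making the positive decision, whose loss is at most $1$.

\paragraph{Sleeping experts.}
Let $\cH$ be a finite set of experts, of which a nonempty subset $\cH_t$ \emph{fires} in round $t$. The learner chooses a distribution $p_t$ on $\cH_t$, with mean loss $\hat\ell_t$. For $h\in\cH_t$, put $r_{t,h}=\hat\ell_t-\ell_{t,h}\in[-1,1]$. The \emph{sleeping regret} of $h$ is $R(h)=\sum_{t:h\in\cH_t}r_{t,h}$, and $T(h)$ is the number of rounds in which $h$ fires.

In our application $\cH$ consists of the $N$ pairs $(g,f)$ with $f\in\cF(g)$. The pair $(g,f)$ fires when $t\in g$ and has the loss of $f$. Let $h_g$ be the pair formed by $g$ and a best rule for $g$. With full feedback, $\regret(g)=R(h_g)$. With paid feedback, if round $t$ is queried with probability $q_t$, then
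\begin{equation}\label{eq:split}
\E[\regret(g)]\leq \E[R(h_g)]+\sum_{t\in g}q_t .
\end{equation}

\section{One algorithm for both kinds of feedback}\label{sec:main}

\subsection{Sleeping experts with random queries}

\paragraph{The algorithm.}
The parameters are a learning rate $\eta_h>0$ for each expert and a query probability $q_t\in(0,1]$ for each round. Every expert starts with weight $w_h=1$. In round $t$, call $h$ \emph{eligible} if it fires and $2\eta_h\leq q_t$.
\begin{enumerate}
\item Choose $p_{t,h}\propto\eta_hw_h$ on the eligible experts. If there are none, follow any firing expert.
\item Query with probability $q_t$, independently of the past. After a query, multiply the weight of each eligible $h$ by $1+\eta_hr_{t,h}/q_t$.
\end{enumerate}

\begin{lemma}\label{lem:prod}
Let $|\cH|\geq2$ and $U>0$. If expert $h$ satisfies $\sum_{t:h\in\cH_t}1/q_t\leq U$ and has learning rate $\eta_h=\sqrt{\ln|\cH|/(2U)}$, then $\E[R(h)]\leq\sqrt{8U\ln|\cH|}$.
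\end{lemma}

\begin{proof}
Each multiplier is at least $1/2$, so the weights stay positive. An update changes their sum by a multiple of $\sum_{i}p_{t,i}r_{t,i}=\hat\ell_t-\hat\ell_t=0$. Hence $\ln w_h$ starts at $0$ and never exceeds $\ln|\cH|$.

Consider a round in which $h$ fires, and condition on the past. We claim that the expected increase of $\ln w_h$ is at least
\[
\eta_hr_{t,h}-2\eta_h^2/q_t.
\]
If $h$ is eligible, the expected increase is $q_t\ln(1+\eta_hr_{t,h}/q_t)$, and the claim follows from $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$. If $h$ is not eligible, its weight is unchanged, and the displayed quantity is negative because $2\eta_h/q_t>1\geq r_{t,h}$.

Summing over these rounds gives $\eta_h\E[R(h)]-2\eta_h^2U\leq\ln|\cH|$. Substituting $\eta_h$ finishes the proof.
\end{proof}

\subsection{Exploring at the rate of the smallest group}

\paragraph{The query probabilities.}
With full feedback we take $q_t=1$. With paid feedback we take
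\[
q_t=s_t^{-1/3},\qquad\text{where}\qquad s_t=\min_{g:\,t\in g}S(g)\quad\text{and}\quad S(g)=\min\{T,\ |\cG|\,T(g)\}.
\]
Expert $(g,f)$ has learning rate $\sqrt{\ln N/(2U(g))}$, where $U(g)=T(g)$ with full feedback and $U(g)=T(g)S(g)^{1/3}$ with paid feedback. (A group without members has no regret, and its learning rates are never used.)

\begin{theorem}\label{thm:main}
For every group $g$, the algorithm satisfies the following.
\begin{enumerate}
\item[(a)] With full feedback, $\regret(g)\leq\sqrt{8\,T(g)\ln N}$.
\item[(b)] With paid feedback, $\E[\regret(g)]\leq5\,S(g)^{1/6}\sqrt{T(g)\ln N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:prod} with $q_t=1$, in which case nothing is random. For (b), we bound the two terms of \eqref{eq:split}.
\begin{enumerate}
\item \emph{The group is explored often enough.} Every $t\in g$ has $1/q_t\leq S(g)^{1/3}$. So Lemma~\ref{lem:prod} applies with $U=U(g)$ and gives $\E[R(h_g)]\leq S(g)^{1/6}\sqrt{8\,T(g)\ln N}$.

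\item \emph{The group is not explored too often.} For every $x\geq0$, at most $x$ rounds have $s_t\leq x$. This is clear if $x\geq T$. If $x<T$, each such round belongs to a group in $\cG$ of size at most $x/|\cG|$, and these groups together have at most $x$ members. It follows that the $j$-th smallest of the numbers $(s_t)_{t\in g}$ is at least $j$, and so
\[
\sum_{t\in g}q_t\leq\sum_{j=1}^{T(g)}j^{-1/3}\leq\tfrac32\,T(g)^{2/3}\leq\tfrac32\,S(g)^{1/6}\sqrt{T(g)}.
\]
\end{enumerate}
Adding the two bounds proves (b), since $\sqrt8+3/(2\sqrt{\ln2})<5$.
\end{proof}

\paragraph{Recovering the three bounds.}
Since $S(g)\leq T$, part (b) gives the second bound in \eqref{eq:BL}. Since $S(g)\leq|\cG|\,T(g)$, it also gives
\[
\E[\regret(g)]\leq5\,|\cG|^{1/6}\,T(g)^{2/3}\sqrt{\ln N},
\]
which implies both the first and the third.

\section{Unknown sizes and black-box reductions}\label{sec:extensions}

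Blum and Lykouris state their full-feedback result for a given algorithm with sleeping regret $O(\sqrt{T(h)\log N})$, and they do not assume known sizes there. Any such algorithm gives the subgroup guarantee, because $\regret(g)=R(h_g)$. We now construct one, and then show that any such algorithm also suffices for paid feedback. Both arguments replace sizes by running counts and sort the rounds into levels according to the smallest count involved.

\begin{theorem}\label{thm:anytime}
For $N\geq2$ sleeping experts, there is a full-feedback algorithm that knows neither $T$ nor any $T(h)$ and guarantees $R(h)\leq38\sqrt{T(h)\ln N}$ for every $h$.
\end{theorem}

\begin{theorem}\label{thm:blackbox}
Let $\cA$ be a full-feedback algorithm for $N$ sleeping experts that guarantees $R(h)\leq C\sqrt{T(h)\ln N}$ for every $h$ on every input sequence. Using $\cA$ as a black box, and knowing neither $T$ nor any $T(g)$, a learner with paid feedback can guarantee, for every group $g$,
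\[
\E[\regret(g)]\leq4C\,S(g)^{1/6}\sqrt{T(g)\ln N}+4\,T(g)^{2/3}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:anytime} and~\ref{app:blackbox}. Together, the two theorems give both parts of Theorem~\ref{thm:main} with larger constants and no knowledge of sizes.

\section{Conclusions}

Overlapping groups do not need a common schedule of exploration. It is enough to explore each individual at the highest rate that any of her groups requires, because high rates are required only by groups with few members. This gives the subgroup regret guarantees of Blum and Lykouris from one short argument. We have not tried to optimize the factor $|\cG|^{1/6}$, and we make no claim that our algorithm is incentive compatible in their sense.

\appendix

\section{Proof of Theorem~\ref{thm:anytime}}\label{app:anytime}

\paragraph{Theorem~\ref{thm:anytime} restated.}
With full feedback and $N\geq2$ sleeping experts, one can guarantee $R(h)\leq38\sqrt{T(h)\ln N}$ for every $h$ without knowing $T$ or any $T(h)$.

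\begin{proof}
Let $n_t(h)$ be the number of firings of $h$ up to and including round $t$. Assign round $t$ to level $k\geq0$ if
\[
N^k\leq\min_{h\in\cH_t}n_t(h)<N^{k+1}.
\]
Such a round is among the first $N^{k+1}$ firings of some expert, so level $k$ has at most $N^{k+2}$ rounds.

On each level we run a separate instance of the algorithm of Lemma~\ref{lem:prod}, with $q_t=1$. The instance for level $k$ has one copy of each expert for each guess
\[
U\in\{2^iN^k:\ 0\leq i\leq\lceil\log_2N^2\rceil\}.
\]
It therefore has $M=N(1+\lceil\log_2N^2\rceil)\leq N^3$ experts. A copy fires with its original and has the same loss. The copy with guess $U$ has learning rate $\sqrt{\ln M/(2U)}$.

Fix $h$ with $T(h)\geq1$, and let $\kappa=\lfloor\log_NT(h)\rfloor$. Expert $h$ fires only on levels $k\leq\kappa$, and on level $k$ it fires at most $b_k=\min\{T(h),N^{k+2}\}$ times. For $k\leq\kappa$ we have $N^k\leq b_k\leq N^{k+2}$, so some guess lies in $[b_k,2b_k]$. By Lemma~\ref{lem:prod} for that copy, level $k$ contributes at most $4\sqrt{3b_k\ln N}$ to $R(h)$.

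On the top two levels we use $b_k\leq T(h)$. On level $k=\kappa-2-j$, with $j\geq0$, we use $b_k\leq N^{\kappa-j}\leq2^{-j}T(h)$. Thus
\[
R(h)\leq4\sqrt3\,\Big(2+\sum_{j\geq0}2^{-j/2}\Big)\sqrt{T(h)\ln N}\leq38\sqrt{T(h)\ln N}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:blackbox}}\label{app:blackbox}

\paragraph{Theorem~\ref{thm:blackbox} restated.}
If $\cA$ has sleeping regret at most $C\sqrt{T(h)\ln N}$ on every sequence, then it yields a paid-feedback algorithm that needs no sizes and has $\E[\regret(g)]\leq4C\,S(g)^{1/6}\sqrt{T(g)\ln N}+4\,T(g)^{2/3}$ for every $g$.

\begin{proof}
Let $n_t(g)$ be the number of members of $g$ seen up to and including round $t$, and redefine
\[
s_t=\min_{g:\,t\in g}\ \min\{t,\ |\cG|\,n_t(g)\}.
\]
Then $1\leq s_t\leq S(g)$ whenever $t\in g$. Assign round $t$ to level $k$ if $8^k\leq s_t<8^{k+1}$. In such a round, play the distribution that $\cA$ would choose on $\cH_t$ if its history consisted of the previously \emph{queried} rounds of level $k$. Then query independently with probability $q_t=2^{-k}$. We again bound the two terms of \eqref{eq:split}.
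\begin{enumerate}
\item Let $J$ be the set of rounds of $g$ on level $k$, let $q=2^{-k}$, and let $Z_t$ be the indicator of a query in round $t$. The coin $Z_t$ is independent of $r_{t,h_g}$, and the queried rounds of level $k$ form a run of $\cA$. The guarantee of $\cA$ and Jensen's inequality give
\begin{equation}\label{eq:subsample}
\E\sum_{t\in J}r_{t,h_g}=\frac1q\,\E\sum_{t\in J}Z_t\,r_{t,h_g}
\leq\frac Cq\,\E\sqrt{\ln N\sum_{t\in J}Z_t}
\leq C\sqrt{\frac{|J|\ln N}{q}}.
\end{equation}
This is at most $C\,2^{k/2}\sqrt{T(g)\ln N}$. Group $g$ meets only levels with $2^{k/2}\leq S(g)^{1/6}$. Summing the geometric series gives $\E[R(h_g)]\leq4C\,S(g)^{1/6}\sqrt{T(g)\ln N}$.

\item If $s_t\leq x$, then either $t\leq x$ or $t$ is among the first $x/|\cG|$ members of some group in $\cG$. At most $2x$ rounds qualify, so the $j$-th smallest of $(s_t)_{t\in g}$ is at least $j/2$. Since $q_t\leq2s_t^{-1/3}$,
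\[
\sum_{t\in g}q_t\leq2\sum_{j=1}^{T(g)}(j/2)^{-1/3}\leq4\,T(g)^{2/3}.
\]
\end{enumerate}
Adding the two bounds completes the proof.
\end{proof}

\begin{remark}
The first reduction of \cite{BL} uses a classical experts algorithm as its black box, together with the size $T(I)$ of each intersection $I$ (the set of rounds with a given profile of memberships). That form also follows from \eqref{eq:subsample}. The firing set is constant on $I$, so one can run a classical algorithm on the queried rounds of $I$, with $q=T(I)^{-1/3}$. The expected regret on $I$, queries included, is at most $(C\sqrt{\ln N}+1)\,T(I)^{2/3}$. Finally, $\sum_{I\subseteq g}T(I)^{2/3}\leq2^{|\cG|/3}\,T(g)^{2/3}$ by concavity.
\end{remark}

\end{document}
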